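\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\CAT}{CAT}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the averaging constants of iterated projections in $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"erd\"ellima showed that in a complete $\CAT(0)$ space quasi $\alpha$-firmly nonexpansive operators with a common fixed point are stable under compositions and convex combinations. For $m$ sweeps of cyclic projections onto $N$ closed convex sets with a common point his rule gives $\alpha/(1-\alpha)=Nm$. We determine how far this can be improved. For $N\geqslant2$ the best value valid for all spaces and all such sets has the exact order $N\log(m+1)$. For two sets, and for averaged projections, it is $\frac14\log m+O(1)$, and this lower bound comes from cones in $\R^3$. In spaces of dimension at most two the logarithm disappears: all products of the $N$ projections and of their convex combinations, of any length and in any order, admit one constant $\alpha<1$ depending only on $N$. Hence all these methods converge strongly there, with no compactness or regularity assumption. An example shows that strong convergence can fail in dimension three.
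\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}
In a Hilbert space $\mathcal H$ the metric projection $T$ onto a closed convex set satisfies, with $K=1$,
\begin{equation}\label{eq:intro}
 \|x-Tx\|^2\leqslant K\big(\|x-y\|^2-\|Tx-y\|^2\big),\qquad\forall x\in\mathcal H,\ \forall y\in\Fix T.
\end{equation}
More generally an $\alpha$-averaged operator satisfies \eqref{eq:intro} with $K=\alpha/(1-\alpha)$. The inequality bounds the distance that a point moves by its progress towards the fixed points. If $\Fix T\neq\emptyset$ and one $K$ serves for all powers of $T$, then every orbit is a Cauchy sequence. Sakai \cite{Sakai} found such a uniform $K$ for cyclic, and even quasi-periodic, products of projections onto linear subspaces. For convex sets there is none in general, since alternating projections need not converge strongly (Hundal \cite{Hundal}).

Inequality \eqref{eq:intro} makes sense in a complete $\CAT(0)$ space, where it characterizes the \emph{quasi $\alpha$-firmly nonexpansive} operators of B\"erd\"ellima \cite{Ber}. Write $K(T)$ for the least admissible constant. For operators with a common fixed point the calculus rules \cite[Theorems 1 and 2]{Ber} take the form
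\begin{equation}\label{eq:calculus}
 K(TS)\leqslant K(T)+K(S),\qquad K(w_1T_1\oplus\dots\oplus w_NT_N)\leqslant\max_iK(T_i).
\end{equation}
They were extended to $p$-uniformly convex spaces by B\"erd\"ellima, Lauster and Luke \cite{BLL}. In \cite{Ber} they are applied to the projections $P_1,\dots,P_N$ onto closed convex sets with a common point. Cyclic and averaged projections are shown to converge weakly, and strongly if the space is locally compact. For $m$ sweeps of cyclic projections \eqref{eq:calculus} gives $K\leqslant Nm$, and for $m$ steps of averaged projections it gives $K\leqslant m$. For general convex sets we know of no better bounds in the literature, even in Hilbert space.

We find the true growth of these constants. In the worst case over all complete $\CAT(0)$ spaces and all families of $N\geqslant2$ closed convex sets with a common point,
\[
 K\big((P_N\cdots P_1)^m\big)\asymp N\log(m+1),
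\]
with absolute implied constants. For $N=2$, and for averaged projections, the worst case is $\frac14\log m+O(1)$, so that the best $\alpha$ satisfies $1-\alpha\sim4/\log m$. This last lower bound needs only $\R^3$, and three is the least dimension in which the constants can be unbounded in $m$. Indeed, in a space of dimension at most two every product of the $P_i$ and of their convex combinations satisfies $K\leqslant16\cdot144^N$. We do not claim that this dependence on $N$ is optimal. It follows that in the strong convergence results of \cite{Ber} for cyclic and averaged projections, local compactness can be replaced by dimension at most two. We show by an example that it cannot be replaced by dimension at most three.

Section \ref{s:prelim} fixes the notation and collects the tools. The logarithmic bounds are proved in Section \ref{s:log}. Section \ref{s:dim} contains the theorem in dimension two and the example in dimension three.

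\section{Preliminary definitions and notations}\label{s:prelim}

\subsection{$\CAT(0)$ spaces}
Throughout, $(X,d)$ is a complete $\CAT(0)$ space. We refer to \cite{Bacak,BH} for the standard facts below and for weak convergence. Geodesics $[x,y]$ are unique and vary continuously with their endpoints, balls are convex, and $X$ is contractible. Any four points satisfy the Cauchy--Schwarz inequality (see \cite{BN})
\begin{equation}\label{eq:CS}
 d(x,w)^2+d(z,y)^2-d(x,y)^2-d(z,w)^2\leqslant2\,d(x,z)\,d(y,w).
\end{equation}

\subsection{Projections and convex combinations}
If $C\subseteq X$ is nonempty, closed and convex, then $d(\cdot,C)$ is convex, the metric projection $P_C$ is nonexpansive, and
\begin{equation}\label{eq:proj}
 d(x,P_Cx)^2+d(P_Cx,y)^2\leqslant d(x,y)^2,\qquad\forall x\in X,\ \forall y\in C.
\end{equation}
For points $y_i$ and weights $w_i\geqslant0$ of sum one, the convex combination $b=\bigoplus_iw_iy_i$ is the minimizer of $\sum_iw_id(\cdot,y_i)^2$. It depends continuously on the weights. By Jensen's inequality \cite{Sturm},
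\begin{equation}\label{eq:jensen}
 d(b,z)\leqslant\sum_iw_id(y_i,z)\leqslant\Big(\sum_iw_id(y_i,z)^2\Big)^{1/2},\qquad\forall z\in X.
\end{equation}
Convex combinations of operators are formed pointwise.

\subsection{The constant of an operator}
Let $T:X\to X$ be quasi nonexpansive, with $\Fix T\neq\emptyset$. We denote by $K(T)\in[0,\infty]$ the infimum of all $K>0$ such that
\[
 d(x,Tx)^2\leqslant K\big(d(x,y)^2-d(Tx,y)^2\big),\qquad\forall x\in X,\ \forall y\in\Fix T.
\]
By \cite[Lemma 1]{Ber}, $T$ is quasi $\alpha$-firmly nonexpansive with constant $\alpha\in(0,1)$ if and only if $K(T)\leqslant\alpha/(1-\alpha)$.

Let $C_1,\dots,C_N$ be closed convex sets with a common point, and put $P_i:=P_{C_i}$. A \emph{block} is an operator $w_0\Id\oplus\,w_1P_1\oplus\dots\oplus w_NP_N$. In particular each $P_i$ is a block.

\begin{lemma}\label{l:block}
Let $T_1,\dots,T_n$ be blocks, where $T_k$ has weights $w_{k,i}$. For $x_0\in X$ put $x_k:=T_kx_{k-1}$ and $\lambda_k:=\sum_{i=1}^Nw_{k,i}\,d(x_{k-1},C_i)^2$. Then
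\begin{equation}\label{eq:loss}
 d(x_{k-1},x_k)^2\leqslant\lambda_k\leqslant d(x_{k-1},o)^2-d(x_k,o)^2,\qquad\forall o\in\textstyle\bigcap_iC_i.
\end{equation}
Moreover $\Fix(T_n\cdots T_1)$ is the intersection of those $C_i$ that have positive weight in some $T_k$.
\end{lemma}
\begin{proof}
For \eqref{eq:loss} apply \eqref{eq:jensen} with $z=x_{k-1}$ and with $z=o$, and use \eqref{eq:proj}. If $x_n=x_0$, then summing \eqref{eq:loss} shows that all $\lambda_k$ vanish. So $x_k=x_0$ for all $k$, and $x_0$ lies in every set with a positive weight. The converse is clear.
\end{proof}

\subsection{Dimension}
The \emph{dimension} $\dim X$ is the supremum of the covering dimensions of the compact subsets of $X$. Kleiner \cite{Kleiner} proved that it equals the geometric dimension. Products of two $\R$-trees and $\CAT(0)$ square complexes have dimension at most two, and they need not be locally compact. We use singular homology with integer coefficients. The next lemma is a consequence of Kleiner's work, and we include a proof for completeness.

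\begin{lemma}\label{l:homology}
Let $\dim X\leqslant2$ and let $U_1,\dots,U_n\subseteq X$ be open. If a $1$-cycle in $\bigcap_iU_i$ bounds in each $U_i$, then it bounds in $\bigcap_iU_i$.
\end{lemma}
\begin{proof}
For open sets $U,U'$ the Mayer--Vietoris sequence
\[
 H_2(U\cup U')\to H_1(U\cap U')\to H_1(U)\oplus H_1(U')
\]
is exact. By induction on $n$ it therefore suffices to show that $H_2(U)=0$ for every open $U$.

Let $z$ be a $2$-cycle in $U$ with support $S$. Since $X$ is contractible, $z$ bounds in some compact set $Z\supseteq S$. Choose $\varepsilon>0$ so that $U$ contains the closed $\varepsilon$-neighbourhood of $S$. Cover $Z$ by finitely many nonempty relatively open sets $V_j$ of diameter at most $\varepsilon$, with no point in more than three of them, and pick $p_j\in V_j$. Let $L$ be the nerve of this cover and $L_0\subseteq L$ the nerve of the sets $V_j\cap S$. A partition of unity gives a map $g:Z\to L$ with $g(S)\subseteq L_0$. Define $h:L\to X$ by $h(w):=\bigoplus_jw_jp_j$.

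By \eqref{eq:jensen} we have $h(L_0)\subseteq U$ and $d(hg(x),x)\leqslant\varepsilon$ for $x\in S$. Hence $z$ is homologous to $h_\#g_\#z$ in $U$, by the geodesic homotopy. The cycle $g_\#z$ bounds in $L$. As $\dim L\leqslant2$ we have $H_3(L,L_0)=0$, so it bounds in $L_0$. Thus $z$ bounds in $U$.
\end{proof}

\section{Cyclic and averaged projections}\label{s:log}
For $m\geqslant1$ put
\[
 \mathcal K_N(m):=\sup K\big((P_N\cdots P_1)^m\big),\qquad
 \mathcal K_{\rm av}(m):=\sup K\big((w_1P_1\oplus\dots\oplus w_NP_N)^m\big).
\]
Both suprema run over all complete $\CAT(0)$ spaces and all closed convex sets $C_1,\dots,C_N$ with a common point. The second also runs over $N$ and the weights. One application of $P_N\cdots P_1$ is called a \emph{sweep}.

\subsection{Some preliminary results}

\begin{lemma}\label{l:drift}
If $C\subseteq X$ is nonempty, closed and convex, then
\[
 d(P_Cx,y)^2\leqslant d(x,y)^2+2\,d(x,C)\,d(y,C),\qquad\forall x,y\in X.
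\]
\end{lemma}
\begin{proof}
Take $z=P_Cx$ and $w=P_Cy$ in \eqref{eq:CS}. By \eqref{eq:proj} we have $d(x,w)\geqslant d(z,w)$.
\end{proof}

The next lemma allows us to look for examples among sets without a common point, at the price of one more dimension. For $R>0$ let $o_R:=(0,-R)\in\R^p\times\R$. For a nonempty closed convex set $D\subseteq\R^p$ let $D^R$ be the closed convex cone with apex $o_R$ generated by $D\times\{0\}$.

\begin{lemma}\label{l:cone}
Let $D_1,\dots,D_N\subseteq\R^p$ be nonempty closed convex sets. Let $x_0,\dots,x_{Nm}$ be the successive points in $m$ sweeps of projections onto them, and assume that these points are not all equal. Put $T_R:=(P_{D_N^R}\cdots P_{D_1^R})^m$ and $\hat x:=(x_0,0)$. Then $o_R\in\Fix T_R$ and
\begin{equation}\label{eq:ratio}
 \lim_{R\to\infty}\frac{\|\hat x-T_R\hat x\|^2}{\|\hat x-o_R\|^2-\|T_R\hat x-o_R\|^2}
 =\frac{\|x_0-x_{Nm}\|^2}{\sum_{k=1}^{Nm}\|x_k-x_{k-1}\|^2}=:\rho.
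\end{equation}
In particular $\liminf_{R\to\infty}K(T_R)\geqslant\rho$.
\end{lemma}
\begin{proof}
For $t>-R$ we have $(v,t)\in D^R$ if and only if $v/(1+t/R)\in D$. So as $R\to\infty$, every point of $D\times\R$ is a limit of points of $D^R$, and every cluster point of points of $D^R$ lies in $D\times\R$. It follows that $P_{D^R}\to P_{D\times\R}$ pointwise. Since projections are nonexpansive, the successive projections $x_k^R$ of $\hat x$ onto the cones tend to $(x_k,0)$. The projection $P$ onto a closed convex cone with apex $o_R$ satisfies $\|x-o_R\|^2-\|Px-o_R\|^2=\|x-Px\|^2$. Hence the denominator on the left of \eqref{eq:ratio} equals $\sum_k\|x_k^R-x_{k-1}^R\|^2$, and we may pass to the limit.
\end{proof}

In the following example the iterates lie on $N$ rotated copies of a tapering helix. Each step advances along the axis by an amount proportional to the angle $2\pi/N$, whereas its squared length is proportional to the square of that angle.

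\begin{lemma}\label{l:helix}
There is an absolute constant $\eta>0$ with the following property. For all $N\geqslant2\pi/\eta$ and $m\geqslant1$ there are convex polytopes $D_1,\dots,D_N$ in a Euclidean space and a point $x_0$ for which the ratio in \eqref{eq:ratio} satisfies
\[
 \rho>\frac{\eta}{20\pi}\,N\log(m+1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a tangent line inequality.} For a smooth function $f$ on $\R$ write $\mathcal Rf(t):=f(t)-f(0)-tf'(0)$. Let
\[
 H(t):=\frac{e^{-t}}{1+\ii t},\qquad g(t):=\frac{e^{-t}}{1+t^2},\qquad W(t):=t\big(1-g(t)\big).
\]
Then $\im H(t)=-tg(t)$, so $(\im H)'(0)=-1$ and $\mathcal R(\im H)=W$. Since $g'/g=-(1+t)^2/(1+t^2)$, the function $g$ is strictly decreasing, and $W(t)>0$ for $t\neq0$. Moreover
\[
 \lim_{t\to0}\frac{W(t)}{t^2}=1,\qquad\lim_{t\to\pm\infty}\frac{W(t)}{|t|+e^{-t}/|t|}=1.
\]
Let $f$ be $H(\cdot+\tau)$ or $H'(\cdot+\tau)$, with $\tau\in[0,1]$. For $|t|\leqslant1$ Taylor's formula gives $\mathcal Rf(t)=O(t^2)$. For $|t|\geqslant1$ the bound $|H'|\leqslant2|H|$ gives $\mathcal Rf(t)=O(|t|+e^{-t}/|t|)$. Both estimates are uniform in $\tau$. Hence there is an absolute constant $c_0$ such that all these functions satisfy
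\begin{equation}\label{eq:dominate}
 |\mathcal Rf|\leqslant c_0W\ \text{ on }\R,\qquad|f'(0)|\leqslant c_0.
\end{equation}
Put $\beta:=2\pi/N$ and $\omega:=e^{\ii\beta}$. For $\delta\in[0,1]$ define
\[
 G_\delta(t):=\re\big(H(t)-\omega e^{2\delta}H(t+\delta)\big).
\]
We can write $G_\delta=\beta\im H+E_\delta$, where
\[
 E_\delta(t)=\re\Big((1+\ii\beta-\omega)H(t)-\omega\int_0^\delta e^{2\tau}(2H+H')(t+\tau)\,d\tau\Big).
\]
By \eqref{eq:dominate} and $|1+\ii\beta-\omega|\leqslant\beta^2/2$, there is an absolute constant $c_1\geqslant1$ with $|\mathcal RE_\delta|\leqslant c_1(\beta^2+\delta)W$ and $|E_\delta'(0)|\leqslant c_1(\beta^2+\delta)$. Set $\eta:=1/(4c_1)\leqslant1/4$. The assumption on $N$ says that $\beta\leqslant\eta$. For $0\leqslant\delta\leqslant\eta\beta$ we then have $c_1(\beta^2+\delta)\leqslant\beta/2$, and so
\begin{equation}\label{eq:tangent}
 \mathcal RG_\delta\geqslant0\ \text{ on }\R,\qquad\frac\beta2\leqslant-G_\delta'(0)\leqslant\frac{3\beta}2.
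\end{equation}

\emph{Step 2: the sets.} Let $\mathcal L$ be the complex space $L^2((0,\infty),e^{-s}ds)$, with its inner product $(\cdot,\cdot)$ linear in the first variable. Put $a:=\sqrt{\eta/2}$ and define $\xi(u)\in\mathcal L$ by $\xi(u)(s):=ae^{-u+\ii us}$. Then
\[
 (\xi(u),\xi(u+t))=a^2e^{-2u}H(t),\qquad\|\xi(u)\|=ae^{-u},\qquad\|\xi'(u)\|=\sqrt3\,ae^{-u}.
\]
Regard $\R\times\mathcal L$ as a real Hilbert space and consider the curves $\Gamma_k(u):=(u,\omega^{-k}\xi(u))$, which depend only on $k$ modulo $N$. For $v=u+\delta$ we compute
\begin{equation}\label{eq:vi}
 \big\langle\Gamma_k(v)-\Gamma_{k-1}(u),\,\Gamma_k(v+t)-\Gamma_k(v)\big\rangle
 =\delta t+a^2e^{-2v}\big(G_\delta(t)-G_\delta(0)\big).
\end{equation}
Let $u\geqslant0$. By \eqref{eq:tangent} the continuous function $\delta\mapsto\delta+a^2e^{-2(u+\delta)}G'_\delta(0)$ is negative at $0$ and positive at $\eta\beta$, so it has a zero in between. For this $\delta$ the right side of \eqref{eq:vi} equals $a^2e^{-2v}\mathcal RG_\delta(t)$, which is nonnegative for all $t$.

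Starting from $u_0=0$ we obtain in this way $u_k=u_{k-1}+\delta_k$ with
\begin{equation}\label{eq:delta}
 \tfrac12a^2\beta e^{-2u_k}\leqslant\delta_k\leqslant\eta\beta\leqslant\tfrac1{16},
\end{equation}
and points $x_k:=\Gamma_k(u_k)$ with $\langle x_k-x_{k-1},x_l-x_k\rangle\geqslant0$ whenever $l\equiv k$ modulo $N$. Let $D_j$ be the convex hull of the $x_k$ with $1\leqslant k\leqslant Nm$ and $k\equiv j$. Then $P_{D_j}x_{k-1}=x_k$ for these $k$. All the points lie in a subspace of finite dimension.

\emph{Step 3: the ratio.} We have $\|\xi(u_k)-\omega\xi(u_{k-1})\|\leqslant\beta ae^{-u_k}+\sqrt3\,a\delta_k$. With \eqref{eq:delta} this gives
\[
 \|x_k-x_{k-1}\|^2\leqslant2\beta^2a^2e^{-2u_k}+(1+6a^2)\delta_k^2\leqslant5\beta\delta_k.
\]
Since $\|x_0-x_{Nm}\|\geqslant u_{Nm}=\sum_k\delta_k$, we get $\rho\geqslant u_{Nm}/(5\beta)=Nu_{Nm}/(10\pi)$. Finally $1-e^{-2\delta}\geqslant\delta$ on $[0,\frac12]$, so \eqref{eq:delta} yields
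\[
 e^{2u_k}-e^{2u_{k-1}}\geqslant e^{2u_k}\delta_k\geqslant\eta\beta/4.
\]
Therefore $e^{2u_{Nm}}\geqslant1+\pi\eta m/2>(1+m)^\eta$, and the claim follows.
\end{proof}

\subsection{Alternating and averaged projections}

\begin{thm}[Alternating and averaged projections]\label{th:two}
For every $m\geqslant1$ both $\mathcal K_2(m)$ and $\mathcal K_{\rm av}(m)$ lie between
\[
 \tfrac14\log(m+1)-\tfrac14\qquad\text{and}\qquad\tfrac14\log m+\tfrac52.
\]
In both cases the lower bound holds already for a pair of closed convex cones in $\R^3$, depending on $m$.
\end{thm}
\begin{proof}
\emph{Upper bounds.} Let $n=2m$ and let $x_0,\dots,x_n$ be the successive alternating projections. Put $x_{n+1}:=x_n$ and $a_k:=d(x_{k-1},x_k)$. For $2\leqslant k\leqslant n$ we have
\[
 d(x_{k-1},x_{k+1})\leqslant b_k:=(a_k^2-a_{k+1}^2)^{1/2}.
\]
For $k<n$ this is \eqref{eq:proj}, because $x_{k-1}$ lies in the set onto which $x_k$ is projected. For $k=n$ it is an equality. The routes $x_1,x_3,\dots,x_{n+1}$ and $x_1,x_2,x_4,\dots,x_n$ show that $d(x_1,x_n)$ is at most $b_2+b_4+\dots+b_n$ and at most $a_2+b_3+\dots+b_{n-1}$. Taking the mean and using $b_2\leqslant a_2$ we find
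\[
 d(x_0,x_n)\leqslant a_1+a_2+\frac12\sum_{k=3}^nb_k,\qquad\text{while}\qquad
 \sum_{k=1}^na_k^2=a_1^2+a_2^2+\sum_{k=3}^n(k-2)b_k^2.
\]
By the Cauchy--Schwarz inequality for sums,
\[
 d(x_0,x_n)^2\leqslant\Big(2+\frac14\sum_{j=1}^{2m-2}\frac1j\Big)\sum_{k=1}^na_k^2
 \leqslant\Big(\frac14\log m+\frac52\Big)\sum_{k=1}^na_k^2.
\]
Together with Lemma \ref{l:block} this bounds $\mathcal K_2(m)$.

For averaged projections we may assume that all $w_i$ are positive. The space $X^N$ with the metric $(\sum_iw_id(y_i,z_i)^2)^{1/2}$ is complete and $\CAT(0)$. Its diagonal $\Delta$ is closed, convex and isometric to $X$. With $\mathbf C:=C_1\times\dots\times C_N$, the restriction of $P_\Delta P_{\mathbf C}$ to $\Delta$ is $\bigoplus_iw_iP_i$. Hence $\mathcal K_{\rm av}(m)\leqslant\mathcal K_2(m)$.

\emph{Lower bounds.} In $\R^2$ take $D_1:=\{(s,z):z\geqslant e^{-s}\}$, $D_2:=\R\times\{0\}$ and $x_0:=(0,0)$. The $q$-th sweep sends $(s_{q-1},0)$ to $(s_q,e^{-s_q})$ and then to $(s_q,0)$, where $s_0=0$ and
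\[
 \delta_q:=s_q-s_{q-1}=e^{-2s_q}.
\]
As $\delta_1=e^{-2\delta_1}$, we have $\delta_q\leqslant\delta_1<\frac12$. Hence $e^{2s_q}-e^{2s_{q-1}}=(1-e^{-2\delta_q})/\delta_q\geqslant1$. It follows that $s_m\geqslant\frac12\log(m+1)$ and $\sum_q\delta_q^2\leqslant\sum_{q\geqslant1}(q+1)^{-2}<1$. The two squared steps of the $q$-th sweep add up to $2\delta_q+\delta_q^2$. Thus
\[
 \rho\geqslant\frac{s_m^2}{2s_m+1}>\frac{s_m}2-\frac14\geqslant\frac14\log(m+1)-\frac14.
\]
By Lemma \ref{l:cone} the cones $D_1^R,D_2^R\subseteq\R^3$, with $R$ large, give the bound for $\mathcal K_2(m)$.

Now let $D'$ be the mirror image of $D_1^R$ in the plane $\{z=0\}$. On $D_1^R$ the projection onto $D_2^R$ is the orthogonal projection onto this plane. So $\frac12P_{D_1^R}+\frac12P_{D'}$ agrees with $P_{D_2^R}P_{D_1^R}$ on the plane. The two operators have the same orbit of $\hat x$ and both fix $o_R$. Hence \eqref{eq:ratio} also gives the bound for $\mathcal K_{\rm av}(m)$.
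\end{proof}

\subsection{Cyclic projections}

\begin{thm}[Cyclic projections]\label{th:cyclic}
There is an absolute constant $c>0$ such that for all $N\geqslant2$ and $m\geqslant1$
\[
 c\,N\log(m+1)\leqslant\mathcal K_N(m)\leqslant7N\big(\lceil\log_2m\rceil+2\big).
\]
The lower bound holds already for $N$ closed convex cones with a common apex in a Euclidean space, where the space and the cones depend on $N$ and $m$.
\end{thm}
\begin{proof}
\emph{Lower bound.} For $N\geqslant2\pi/\eta$ combine Lemmas \ref{l:cone} and \ref{l:helix}. For the finitely many smaller $N$, let all sets but two be the whole space. The projection onto a point of $\R$ has $K=1$. Together with Theorem \ref{th:two} this gives examples with
\[
 K\geqslant\max\{1,\tfrac14\log(m+1)-\tfrac14\}\geqslant\tfrac15\log(m+1).
\]

\emph{Upper bound.} Let $y_q:=(P_N\cdots P_1)^qy_0$, let $\ell_q$ be the sum of the lengths of the $N$ steps of the $q$-th sweep, and put $S:=\sum_{q=1}^m\ell_q^2$. By Lemma \ref{l:block},
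\begin{equation}\label{eq:S}
 S\leqslant N\big(d(y_0,o)^2-d(y_m,o)^2\big),\qquad\forall o\in\textstyle\bigcap_iC_i.
\end{equation}
The $a$-th sweep visits every set and ends at $y_a$, so $d(y_a,C_i)\leqslant\ell_a$ for all $i$. Applying Lemma \ref{l:drift} with $y=y_a$ to each later step we obtain
\begin{equation}\label{eq:ab}
 d(y_a,y_b)^2\leqslant2\ell_a\sum_{q=a+1}^b\ell_q,\qquad1\leqslant a\leqslant b\leqslant m.
\end{equation}
Let $J:=\lceil\log_2m\rceil$ and $a_0:=1$. While $j<J$ and $a_j<m$, let $a_{j+1}$ be the least $q\in(a_j,m]$ with $\ell_q\leqslant\ell_{a_j}/2$, or $m$ if there is none. Let $a_p$ be the last index so defined.

For $a_j<q<a_{j+1}$ we have $2\ell_{a_j}\ell_q\leqslant4\ell_q^2$. For $q=a_{j+1}$ we have $2\ell_{a_j}\ell_q\leqslant\ell_{a_j}^2+\ell_q^2$. Hence \eqref{eq:ab} gives
\[
 \sum_{j<p}d(y_{a_j},y_{a_{j+1}})^2\leqslant4S.
\]
If $a_p<m$, then $p=J$ and $\ell_{a_p}\leqslant2^{-J}\ell_1\leqslant\ell_1/m$, so $d(y_{a_p},y_m)^2\leqslant2S$ by \eqref{eq:ab}. Also $d(y_0,y_1)^2\leqslant S$. We have joined $y_0$ to $y_m$ by at most $J+2$ segments whose squared lengths add up to at most $7S$. Therefore $d(y_0,y_m)^2\leqslant7(J+2)S$, and \eqref{eq:S} finishes the proof.
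\end{proof}

\begin{corollary}
For every $N\geqslant2$ there are $N$ closed convex cones in $\ell^2$ such that, for every $m\geqslant1$, the operator $(P_N\cdots P_1)^m$ can be quasi $\alpha$-firmly nonexpansive only if $1-\alpha\leqslant1/(cN\log(m+1))$.
\end{corollary}
\begin{proof}
Move the apexes in Theorem \ref{th:cyclic} to the origin and take the orthogonal sum of the examples over $m$. The projections act on each summand separately.
\end{proof}

\begin{remark}\label{r:exact}
The improvement of \eqref{eq:calculus} requires that the factors be projections and that they be repeated. For the firmly nonexpansive map $Tz=\frac12(1+e^{2\ii\vartheta})z$ of $\mathbb C$ one has $K(T^m)\to m$ as $\vartheta\downarrow0$. For a single sweep, Lemma \ref{l:cone} with $D_j=\{j\}\subseteq\R$ and $x_0=0$ gives rays in $\R^2$ for which $K(P_N\cdots P_1)$ is arbitrarily close to $N$. Thus $\mathcal K_N(1)=N$.
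\end{remark}

\textbf{Historical remarks:} For linear subspaces the constant of cyclic projections is bounded in $m$ (Sakai \cite{Sakai}). In a fixed finite dimension it is bounded for every order of the projections (Kirchheim, Kopeck\'a and M\"uller \cite{KKM}). By Theorem \ref{th:two} there is no such bound uniformly over pairs of cones in $\R^3$. Lytchak and Petrunin \cite{LP} study the steps of alternating projections in $\CAT(0)$ spaces, and they show that three sets without a common point can destroy asymptotic regularity. In Hilbert space the weighted sum $\sum kb_k^2$ appears in Bauschke and Tung \cite[Theorem 3.1]{BT}. The product space argument is due to Pierra \cite{Pierra} and was carried over to $\CAT(0)$ spaces by Sipo\c s \cite{Sipos}. The mirror image is a device of Bauschke, Matou\v skov\'a and Reich \cite{BMR}. Convex sets generated by a curve go back to Hundal \cite{Hundal}. In \cite{BT} the curve has a real Gaussian kernel, and the iterates stay exactly on the rays that it generates. Lemma \ref{l:helix} follows that idea with a complex kernel, whose imaginary part produces the factor $N$.

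\section{The role of dimension}\label{s:dim}

\subsection{A general theorem in dimension two}
In the three-dimensional examples above, the iterates travel a long way between two nearby sets while their distance to a common point hardly changes. In dimension two this forces the sets to meet close to the iterates.

\begin{lemma}\label{l:meet}
Let $\dim X\leqslant2$ and let $(C_i)_{i\in I}$ be a finite nonempty family of closed convex sets containing a point $o$. Let $R,\varepsilon>0$ and let $\gamma:[0,1]\to X$ be a continuous path with $d(\gamma(0),\gamma(1))\geqslant12\varepsilon$ and
\[
 d(\gamma(s),C_i)\leqslant\varepsilon,\qquad R-\varepsilon\leqslant d(\gamma(s),o)\leqslant R,\qquad\forall s\in[0,1],\ \forall i\in I.
\]
Then some $z\in\bigcap_{i\in I}C_i$ satisfies $d(\gamma(0),z)=6\varepsilon$.
\end{lemma}
\begin{proof}
By the triangle inequality $R\geqslant6\varepsilon$, so $d(\gamma(s),o)\geqslant5\varepsilon$. For $(s,t)$ in the rectangle $Q:=[0,1]\times[0,4\varepsilon]$ let $\Phi(s,t)$ be the point of $[\gamma(s),o]$ at distance $t$ from $\gamma(s)$. The map $\Phi$ is continuous. Since $d(\cdot,C_i)$ is convex and vanishes at $o$, we have $d(\Phi,P_i\Phi)\leqslant\varepsilon$ on $Q$.

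Define $F=(F_1,F_2):X\to\R^2$ by
\[
 F_1(x):=d(\gamma(0),x)-6\varepsilon,\qquad F_2(x):=R-d(x,o)-\tfrac52\varepsilon,
\]
and put $\Omega:=X\setminus F^{-1}(0)$. On the four sides of $Q$,
\begin{align*}
 F_1\Phi(0,t)&\leqslant-2\varepsilon,&F_1\Phi(1,t)&\geqslant2\varepsilon,\\
 F_2\Phi(s,0)&\leqslant-\tfrac32\varepsilon,&F_2\Phi(s,4\varepsilon)&\geqslant\tfrac32\varepsilon.
\end{align*}
So $F$ maps the loop $\ell:=\Phi|_{\partial Q}$ to a loop that winds once around the origin. Consequently $\ell$ does not bound in $\Omega$.

Both $F_1$ and $F_2$ are $1$-Lipschitz, so $\Omega$ contains the closed $\varepsilon$-neighbourhood of $\ell$. In particular it contains the geodesic homotopy from $\ell$ to $P_i\ell$. The loop $P_i\ell$ bounds in the compact set $Z_i:=P_i\Phi(Q)\subseteq C_i$. Hence $\ell$ bounds in $\Omega\cup Z_i$ for each $i$.

Suppose that $\bigcap_iZ_i\subseteq\Omega$. By compactness the $Z_i$ have open neighbourhoods $V_i$ with $\bigcap_iV_i\subseteq\Omega$. By Lemma \ref{l:homology} the loop $\ell$ then bounds in $\bigcap_i(\Omega\cup V_i)=\Omega$, a contradiction. So some $z\in\bigcap_iZ_i$ satisfies $F(z)=0$.
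\end{proof}

\begin{thm}[Dimension two]\label{th:dim2}
Let $(X,d)$ be a complete $\CAT(0)$ space with $\dim X\leqslant2$, and let $C_1,\dots,C_N$ be closed convex sets with a common point. Then every finite product $T=T_n\cdots T_1$ of blocks satisfies
\[
 K(T)\leqslant16\cdot144^N.
\]
\end{thm}
\begin{proof}
Discard the sets that have weight zero in every $T_k$, so that $\Fix T=\bigcap_iC_i$. Let $o\in\Fix T$ and $x_0\in X$, use the notation of Lemma \ref{l:block}, and put
\[
 \sigma:=\big(d(x_0,o)^2-d(x_n,o)^2\big)^{1/2}.
\]
By \eqref{eq:loss} we have $\sum_k\lambda_k\leqslant\sigma^2$, and each step has length at most $\sigma$. The distances $d(x_k,o)$ are nonincreasing and fall by at most $\sigma$ in total. We must show that $d(x_0,x_n)\leqslant4\cdot12^N\sigma$, and we may assume that $\sigma>0$.

For $I\subseteq\{1,\dots,N\}$ call an interval $[a,b]$ of indices \emph{$I$-admissible} if
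\[
 d(x_k,C_i)\geqslant\sigma\qquad\text{whenever }a\leqslant k<b\text{ and }i\notin I.
\]
Let $[a,b]$ be such an interval, let $a\leqslant k<b$ and let $z\in\bigcap_{i\in I}C_i$, where the empty intersection is $X$. For $i\in I$ we have $d(P_ix_k,z)\leqslant d(x_k,z)$. For $i\notin I$ we have $d(P_ix_k,z)\leqslant d(x_k,z)+d(x_k,C_i)^2/\sigma$. By \eqref{eq:jensen} it follows that $d(x_{k+1},z)\leqslant d(x_k,z)+\lambda_{k+1}/\sigma$. Summing over $k$ gives $d(x_b,z)\leqslant d(x_a,z)+\sigma$, and hence
\begin{equation}\label{eq:fejer}
 d(x_a,x_b)\leqslant2\,d(x_a,z)+\sigma,\qquad\forall z\in\textstyle\bigcap_{i\in I}C_i.
\end{equation}

Let $M_0:=1$ and $M_j:=12M_{j-1}+25$. We show by induction on $|I|$ that every $I$-admissible interval satisfies
\begin{equation}\label{eq:claim}
 d(x_a,x_b)\leqslant M_{|I|}\,\sigma.
\end{equation}
For $I=\emptyset$ take $z=x_a$ in \eqref{eq:fejer}. Now let $|I|=j\geqslant1$ and $\varepsilon:=(M_{j-1}+2)\sigma$. For $i\in I$ let $L_i$ be the set of indices $l\in[a,b)$ with $d(x_l,C_i)<\sigma$. If some $L_i$ is empty, then $[a,b]$ is $(I\setminus\{i\})$-admissible and we are done. So assume that none is empty.

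Given $k\in[a,b]$ and $i\in I$, choose $l\in L_i$ closest to $k$. If $l\geqslant k$, then $[k,l]$ is $(I\setminus\{i\})$-admissible. If $l<k$, then $[l+1,k]$ is. In both cases the induction hypothesis gives $d(x_k,x_l)\leqslant(M_{j-1}+1)\sigma$, and therefore $d(x_k,C_i)\leqslant\varepsilon$.

Let $\gamma$ be the broken geodesic through $x_a,\dots,x_b$ and let $R:=d(x_a,o)$. By convexity $\gamma$ stays within $\varepsilon$ of each $C_i$, $i\in I$, and within $R$ of $o$. Each of its points is within $\sigma$ of a vertex, so its distance from $o$ is at least $R-2\sigma\geqslant R-\varepsilon$. If $d(x_a,x_b)<12\varepsilon$, then \eqref{eq:claim} holds. Otherwise Lemma \ref{l:meet} and \eqref{eq:fejer} give $d(x_a,x_b)\leqslant12\varepsilon+\sigma=M_j\sigma$. This proves \eqref{eq:claim}.

The interval $[0,n]$ is $\{1,\dots,N\}$-admissible. From $M_j+3\leqslant12(M_{j-1}+3)$ we get $M_N\leqslant4\cdot12^N$, as required.
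\end{proof}

\begin{corollary}\label{c:strong}
Under the assumptions of Theorem \ref{th:dim2} let $(T_k)_{k\geqslant1}$ be any sequence of blocks. Then for every $x_0$ the iterates $x_k:=T_kx_{k-1}$ converge strongly, and the limit lies in every $C_i$ with $\sum_kw_{k,i}=\infty$. In particular cyclic projections, averaged projections with positive weights, and projections in any order that uses each set infinitely often all converge strongly to a point of $\bigcap_iC_i$.
\end{corollary}
\begin{proof}
Let $o\in\bigcap_iC_i$. For $a<b$ Theorem \ref{th:dim2} gives
\[
 d(x_a,x_b)^2\leqslant16\cdot144^N\big(d(x_a,o)^2-d(x_b,o)^2\big).
\]
Since $d(x_k,o)$ converges, $(x_k)$ is a Cauchy sequence. By \eqref{eq:loss} the series $\sum_kw_{k,i}\,d(x_{k-1},C_i)^2$ converges, which gives the assertion about the limit.
\end{proof}

\subsection{An example in dimension three}

\begin{thm}[Dimension three]\label{th:dim3}
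There are a complete $\CAT(0)$ space $X$ of dimension three, locally isometric to $\R^3$ outside one line, a point $p\in X$, and closed convex sets $A,B_+,B_-$ with $A\cap B_+=B_+\cap B_-=\{p\}$ such that the following holds. For every $x_0\in A\setminus\{p\}$ the iterates of $P_AP_{B_+}$ and of $\frac12P_{B_+}\oplus\frac12P_{B_-}$ converge weakly to $p$ and do not converge strongly.
\end{thm}
\begin{proof}
Let $Y$ be the Euclidean cone over $\R$. Its points are the pairs $(r,\theta)\in[0,\infty)\times\R$, with $\{0\}\times\R$ collapsed to the apex $o$, and
\[
 d\big((r,\theta),(r',\theta')\big)^2=r^2+r'^2-2rr'\cos\min\{\pi,|\theta-\theta'|\}.
\]
It is complete, and it is $\CAT(0)$ by Berestovskii's theorem \cite[II.3.14]{BH}. Put $X:=Y\times\R$ and $p:=(o,0)$. The space $X$ is locally Euclidean outside $\{o\}\times\R$. It is a countable union of closed sets isometric to half-spaces of $\R^3$, so $\dim X=3$ by the countable sum theorem.

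Let $\varphi(\theta):=\exp(-e^\theta)$ and $f(r,\theta):=r\varphi(\theta)$. The function $f$ is continuous on $Y$. Away from $o$ its Hessian has the eigenvalues $0$ and
\[
 (\varphi+\varphi'')/r=(1-e^\theta+e^{2\theta})\varphi/r>0.
\]
Along a geodesic through $o$ it is nonnegative, vanishes at $o$ and is affine on either side. So $f$ is convex, and the sets
\[
 A:=Y\times\{0\},\qquad B_\pm:=\{(y,z):\pm z\geqslant f(y)\}
\]
are closed and convex, with the stated intersections. Let $Jy$ be the minimizer of the strongly convex function $d(y,\cdot)^2+f^2$. Then $P_{B_\pm}(y,0)=(Jy,\pm f(Jy))$. Hence both operators in the theorem send $(y,0)$ to $(Jy,0)$.

Let $y=(r,\theta)$ with $r>0$. By the intermediate value theorem there is $\delta\in(0,\pi/2)$ such that, with $\theta':=\theta+\delta$ and $\phi:=\varphi(\theta')$,
\begin{equation}\label{eq:spiral}
 \tan\delta=\frac{e^{\theta'}\phi^2}{1+\phi^2}.
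\end{equation}
Put $r':=r\cos\delta/(1+\phi^2)$ and $y':=(r',\theta')$. Identify the sector of angles within $\pi/2$ of $\theta'$ with a half-plane, so that $y'=(r',0)$ in Cartesian coordinates. There
\[
 y'+f(y')\nabla f(y')=\big(r'(1+\phi^2),\,-r'e^{\theta'}\phi^2\big)=(r\cos\delta,-r\sin\delta)=y.
\]
So $y'$ is a critical point of $d(y,\cdot)^2+f^2$, and $Jy=y'$.

Since $e^{\theta'}\phi\leqslant1$, equation \eqref{eq:spiral} gives $\tan\delta\leqslant\phi\leqslant1$. Hence $\tan\delta\leqslant2\delta$, and \eqref{eq:spiral} now gives $\phi^2\leqslant4\delta e^{-\theta'}$. Consequently
\[
 \log\frac r{r'}=\log(1+\phi^2)+\frac12\log(1+\tan^2\delta)\leqslant\frac32\phi^2\leqslant6\int_\theta^{\theta'}e^{-t}\,dt.
\]
Summing along the orbit $(r_n,\theta_n):=J^n(r_0,\theta_0)$ we obtain $r_n\geqslant r_0\exp(-6e^{-\theta_0})>0$ for all $n$. Both operators are nonexpansive and quasi $\alpha$-firmly nonexpansive, and $p$ is their only fixed point. Their iterates therefore converge weakly to $p$ by \cite[Theorem 3]{Ber}. They stay bounded away from $p$, so they have no strong limit.
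\end{proof}

\textbf{Historical remarks:} Weak convergence of alternating projections in $\CAT(0)$ spaces is due to Ba\v c\'ak, Searston and Sims \cite{BSS}. Strong convergence was known under compactness assumptions \cite{Ber,BLL} and for boundedly regular pairs of sets \cite{BSS}. Corollary \ref{c:strong} is not covered by these results. For instance, in the two-dimensional cone $Y$ the union of the rays at the angles $4k$, $k\geqslant1$, and the union of those at the angles $4k+1/k$ are closed and convex. They meet only at $o$, they are not locally compact, and they are not boundedly regular. In an infinite-dimensional Hilbert space even three subspaces admit a product that does not converge strongly (see Kopeck\'a and Paszkiewicz \cite{KP}). Lemma \ref{l:meet} rests on the uniqueness of fillings of loops in dimension two, which Lytchak and Stadler \cite{LS} exploited for another purpose. Theorem \ref{th:dim3} adapts the slowly turning orbits of Baillon \cite{Baillon} and Hundal \cite{Hundal}, with the infinite angle of $Y$ in place of infinitely many dimensions. A doubly exponential height function also occurs in \cite{BT}. Goodwin \cite{Goodwin} and Lytchak \cite{Lytchak} used Euclidean cones over $\CAT(1)$ spaces to produce noncompact convex hulls.

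\end{document}
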